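# A Reserve Policy for Multi-NUMA VM Scheduling: Near-Capacity FIFO Service in Large Clusters, and Why Greedy Policies Can Jam

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic VM allocation problem in multi-NUMA machines (DVAMP), requests start in arrival order on $m$ machines and never migrate. SPANE learns a symmetric policy for this problem. The policy sees only node utilizations, and it is greedy: a request starts as soon as it fits. We study these restrictions in continuous time, for a fixed finite catalog of VM flavors, Poisson arrivals, independent phase-type lifetimes hidden from the scheduler, and large $m$.

Greediness can be very costly. For all $\beta\in(0,1)$ and integers $C\ge2$, there is a multi-resource instance with load at most $\beta$ on which one initial burst jams every greedy policy. With high probability, the first $N=m^C$ requests then wait $\Omega(N^2/m)$ in total. A milder jam occurs with one resource and two flavors.

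Symmetry and utilization-only observations cost almost nothing once the scheduler may pause. We give an explicit symmetric policy that has no memory and no knowledge of the workload. Its single parameter $\varepsilon$ does not depend on $m$. At every load below $1-\varepsilon$, it has exponentially small long-run mean wait. With high probability, it also clears a backlog of $O(m)$ requests from any initial placement in constant time. No schedule is stable above load one. On the jamming instances, the policy's total wait is $O(m)$ with high probability.

## I. Introduction

A cloud provider must place each virtual machine (VM) on a physical machine (PM) without knowing how long it will stay. Departures leave gaps that later requests may be unable to use. NUMA boundaries add to this fragmentation, because a VM must fit on one node or be divided evenly between two.

Chan et al. [1] formalized this setting as DVAMP. Requests are served first-in, first-out (FIFO), and the objective is total wait time. They gave an adversarial lower bound for greedy algorithms and proposed SPANE, a permutation-equivariant network that observes the utilization of each NUMA node. Trained on five PMs, SPANE remained effective on somewhat larger clusters.

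These findings raise a basic question: can one symmetric, size-independent rule that sees only utilizations serve a FIFO queue at nearly the full capacity of a large cluster? If the workload is known, one can approach capacity by reserving slots for each flavor. A rule of SPANE's form has no such reservations. Moreover, a blocked request stops everyone behind it, so the flow into the cluster depends on the packing that this flow creates.

The answer depends on an assumption that looks harmless. Both the analysis and the decision process in [1] exclude delaying a request that fits, on the ground that an online scheduler cannot tell when a delay would help. We show that it can tell, from utilizations alone, and that it sometimes must delay.

**Contributions.** The results hold in the stochastic model of Section II, as $m$ grows with the catalog fixed.

1. **A lower bound for all greedy policies (Section III).** With sufficiently many resources, one burst holds every greedy policy to an arbitrarily small fraction of capacity, for any prescribed polynomial time. With one resource and two flavors, the NUMA boundary holds every greedy policy to $11/12+o(1)$ of capacity for time $m^a$, for any fixed $a\in(0,1/2)$. The policy may know all future flavors and arrival times, but not lifetimes.

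2. **A policy of SPANE's form with one added action (Section IV).** RESERVE$(\varepsilon)$ computes prices from the histogram of utilizations. It pauses when the price-weighted free space is below $\varepsilon$, and otherwise makes the cheapest placement.

3. **Near-optimality for every catalog and workload (Section V).** At any load below $1-\varepsilon$, RESERVE$(\varepsilon)$ recovers from any placement and any $O(m)$ backlog in constant time with high probability. Its long-run mean wait is $e^{-\Omega(m)}$. The main step shows that, in the large-cluster limit, the policy never admits requests more slowly than the slowest normalized departure rate. This controls the feedback created by FIFO.

## II. Problem Statement and Math Formulation

### A. System Model

**Definition 1 (Server infrastructure).** There are $m$ identical PMs, each with two NUMA nodes of capacity $R\in\mathbb R_+^D$. A finite catalog lists flavors $f$ with nonzero demands $r_f\in\mathbb R_+^D$. As in [1], a flavor is split if its demand for a designated resource is at least $c_{div}$.

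A split flavor has the *footprint* $(r_f/2,r_f/2)$. An unsplit flavor has the two footprints $(r_f,0)$ and $(0,r_f)$. Every flavor fits on an empty PM. The *level* of a PM is the sum of the footprints on it, that is, its utilization vector. Let $U$ be the finite set of possible levels, and let $\kappa$ be the largest number of VMs that a PM can hold.

**Definition 2 (Workload).** Requests arrive as a Poisson process of rate $\lambda m$. Their flavors and lifetimes are i.i.d., and lifetimes are phase-type.

Specifically, there are finitely many hidden *stages* $i$, each belonging to a flavor $f(i)$. A VM starts in stage $i$ with probability $\alpha_i$. It moves among the stages of its flavor according to a transient subgenerator $G$, and departs from stage $i$ at rate $\mu_i$. Put

$$\tau=\alpha\int_0^\infty e^{Gt}\,dt,\qquad p_f=\sum_{f(i)=f}\alpha_i,\qquad w_f=\sum_{f(i)=f}\tau_i .$$

Thus $p_f$ is the probability of flavor $f$, and $w_f$ is $p_f$ times its mean lifetime. We have

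$$\tau G=-\alpha,\qquad \sum_{f(i)=f}\mu_i\tau_i=p_f. \tag{1}$$

We allow $p_f=0$ and $\tau_i=0$. Such flavors and stages can describe VMs left over from an earlier workload.

**Definition 3 (Policies).** Request $j$ has arrival time $at_j$, lifetime $lt_j$ and start time $st_j\ge\max\{at_j,st_{j-1}\}$. Started VMs are never moved or interrupted. Policies see neither stages nor the lifetimes of unfinished VMs. A policy is *greedy* if it starts the head of the queue whenever that request fits somewhere.

Let $Q(t)$ be the queue length. The total wait and the long-run mean wait are

$$WT_N=\sum_{j\le N}(st_j-at_j),\qquad \overline W=\limsup_{T\to\infty}\frac1{\lambda mT}\,\mathbb E\int_0^TQ(t)\,dt .$$

**Remark 1.** The decision process in [1] uses discrete time. We use continuous time, and Section III relies on departures occurring one at a time.

### B. Packing Capacity

The *capacity* $\lambda^*$ is the largest $\lambda$ for which $\lambda w$ is dominated by a convex combination of the flavor-count vectors that fit on one PM. The *load* is $\lambda/\lambda^*$.

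Given prices $\theta_f$, write $\theta(k)$ for the total price of the VMs in a PM content $k$. Linear programming duality gives

$$1/\lambda^*=\max\{\theta\cdot w:\ \theta\ge0,\ \theta(k)\le1\text{ for all feasible }k\}. \tag{2}$$

**Proposition 1.** *For fixed $m$ and $\lambda>\lambda^*$, every schedule, including the offline optimum, has $WT_N=\Omega(N^2)$ almost surely.*

*Proof.* Take an optimal $\theta$ in (2). The active VMs always have total price at most $m$. The first $j$ requests finish by time $st_j+\max_{l\le j}lt_l=st_j+o(j)$. The sum of price times lifetime over these requests is $(1+o(1))j/\lambda^*$. Hence $st_j\ge(1-o(1))j/(\lambda^*m)$, while $at_j=(1+o(1))j/(\lambda m)$. ∎

## III. Performance of Greedy Online Algorithms

A *burst instance* starts with an empty cluster. At time zero, a fixed list of $O(m)$ requests arrives, followed by $m$ ordinary requests drawn from the workload. Poisson arrivals then begin. All lifetimes are exponential with mean one, and $WT_N$ counts the first $N$ ordinary requests.

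In this section, a policy may be randomized and may know all flavors and arrival times in advance. Since it does not know lifetimes, each departing VM is uniform among the active VMs, given the past. "With high probability" means with probability $1-o(1)$ as $m\to\infty$, uniformly over policies.

### A. An Unbounded Loss

**Theorem 1.** *Let $\beta\in(0,1)$ and let $C\ge2$ be an integer. There is a burst instance with load at most $\beta$ on which, for $N=m^C$, every greedy policy has $WT_N=\Omega(N^2/m)$ with high probability. The catalog and workload do not depend on $m$. For fixed $C$, the number of resources is polynomial in $1/\beta$.*

*Proof.* Put $g=C+2$ and $L=\lceil(4g+2)/\beta\rceil$. There are $L$ red and $L$ blue flavors, all equally likely and none split. Each node has the following resources; unspecified demands are zero.

- For each set of $g+2$ flavors of one color, a resource of capacity $g+2$. Flavors in the set use $1$, and flavors of the other color use $1/L$.
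- For each set of $g+1$ red and $g+1$ blue flavors, a resource of capacity $2g+1$. Flavors in the set use $1$.
- A resource of capacity $g+1$, of which the first red flavor uses $1$.

A node can hold one VM of every red flavor, or one of every blue flavor. Hence $\lambda^*\ge2L$, and $\lambda=8g+4$ gives load at most $\beta$.

Call a node *mixed* if it holds $n_r\ge1$ red and $n_b\ge1$ blue VMs. A mixed content is feasible exactly when

$$n_r\le g+1,\qquad n_b\le g+1,\qquad n_r+n_b\le2g+1. \tag{3}$$

Indeed, such a content satisfies all the resource constraints. Conversely, $g+2$ VMs of one color and one of the other overload a resource of the first kind. Having $g+1$ VMs of each color overloads a resource of the second kind.

The burst consists of $2m(g+1)$ copies of the first red flavor, followed by $2mg$ copies of one blue flavor. Every greedy policy puts $g+1$ red and $g$ blue VMs on each of the $2m$ nodes. Stop the process when a node ceases to be mixed, the queue empties, or $N$ departures have occurred. We show that the last event comes first with high probability.

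*Cycles are short.* Call a node *full* if it holds $2g+1$ VMs. A *cycle* starts with all nodes full and ends when they are next all full. Suppose that the head is blue at the start; the other case is symmetric. We claim that throughout the cycle, after each departure and the admissions it triggers, the head is blue and every node that is not full has $n_b=g+1$.

Call a departure *useful* if it opens room for a blue VM. Other departures admit nobody and preserve the claim. After a useful departure, the head must take the unique opening, which restores the condition on the nodes. Subsequent red requests are admitted until either all nodes are full or a blue request reaches the head. This proves the claim.

Each node has between $g+1$ and $2g+1$ VMs, and at least $g+1$ of them would be useful departures. Thus each departure is useful with conditional probability at least $1/2+2\xi$, where $\xi=1/(8g+4)$.

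Let $\ell=\lceil\log^2m\rceil$, and suppose that a cycle is still running after $\ell$ departures. Then fewer than $\ell$ requests have been admitted in it, including one blue request for each useful departure. So one of two events has occurred:

- fewer than $(1/2+\xi)\ell$ of the departures were useful; or
- the $\ell$ requests beginning with the cycle's first head include at least $(1/2+\xi)\ell$ of one color.

For a given starting departure or starting request, these events have probability $e^{-\Omega(\ell)}$ by the Azuma–Hoeffding inequality. A union bound over $O(N)$ starting points excludes both with high probability.

*Nodes stay mixed.* At the start of a cycle, each node has at least $g$ VMs of each color. To lose a color, it must therefore suffer $g$ out of $\ell$ consecutive departures. Each departure hits a given node with conditional probability at most $(2g+1)/(2m(g+1))\le1/m$. The probability that this ever happens is at most $N(\ell/m)^{g-1}=o(1)$.

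*The queue grows.* By (3), the departure rate is at most $2m(2g+1)=\lambda m/2$. Also, the number of ordinary admissions never exceeds the number of departures. The queue starts at $m$, so comparison with a biased random walk shows that it empties with probability at most $2^{-m}$.

Finally, for $N/2\le j\le N$, with high probability,

$$st_j\ge(2-o(1))\frac j{\lambda m},\qquad at_j\le(1+o(1))\frac j{\lambda m}.$$

Summing over $j$ proves the theorem. ∎

### B. A Jam Caused by the NUMA Boundary

Let $D=1$ and $R=c_{div}=6$. A *small* flavor has demand $2$ and probability $5/7$. A *large* flavor has demand $6$, is split, and has probability $2/7$.

Six small VMs or two large VMs fill a PM exactly, so $\lambda^*=12/(22/7)=42/11$. A PM with one large VM holds only two small VMs, because its other two units lie on different nodes.

**Theorem 2.** *Let $7/2<\lambda<42/11$, and let the burst consist of $2m$ large VMs. For $1<C<3/2$ and $N=\lceil m^C\rceil$, every greedy policy has $WT_N=\Omega(N^2/m)$ with high probability.*

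*Proof.* Work until time $T_m=m^{C-1}$, or until the queue empties. Let $Z_j$ count the PMs with $j$ large VMs, and let $Y_s,Y_l$ count the small and large VMs. There are $P=2Z_1+6Z_0$ places for small VMs, of which $H=P-Y_s$ are vacant. Initially $Z_2=m$.

A small VM fits wherever a large one does. Hence no large VM fits while the head is blocked, and a blocked small head implies $H=0$. A departure opens room for at most one large VM. The counts $Z_j$ therefore change in only two ways.

- A *steal*: the head is small, a large VM departs, and the head takes part of its space.
- A *reclaim*: a small VM departs, this opens room for a large VM, and the large head takes it.

*Vacancies stay rare.* Put $\Delta=Y_s-\frac52Y_l$. Then $d\Delta=-\Delta\,dt+dM$, where $M$ is the sum of two terms. One is the compensated departure martingale. The other is a centered random walk along the request sequence, evaluated at the number of ordinary admissions.

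With high probability, every unit time interval contains $O(m)$ departures and hence $O(m)$ admissions. Azuma's inequality and a union bound then show that $M$ oscillates by $O(\sqrt m\log m)$ on every such interval. Solving the equation gives, uniformly in $t$,

$$\Delta(t)=-5me^{-t}+O(\sqrt m\log m). \tag{4}$$

The quantity $J=P-\frac52Y_l=H+\Delta$ increases only at steals, and by less than $7$. At time zero and just before each steal, $H=0$. Therefore $J(t)\le\sup_{s\le t}\Delta(s)+7$. Since the main term of (4) is negative and increasing,

$$H(t)=O(\sqrt m\log m),\qquad J(t)\le o(m).$$

A reclaim can occur only on a PM that already has a vacancy, so reclaims have rate at most $6H$. As $T_m\sqrt m\log m=o(m)$, there are $o(m)$ reclaims with high probability.

*Steals are spread at random.* Call the $2m$ places filled by the burst the *original seats*. A large VM that directly replaces another inherits its seat. Each steal hits a uniformly random large VM, so original seats are stolen in uniformly random order.

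When a fraction $\sigma$ of them has been stolen, $\sigma^2m+o(m)$ PMs have lost both. This holds uniformly in $\sigma$ with high probability, by Chebyshev's inequality and monotonicity. Reclaims change these counts by $o(m)$. Thus

$$Y_l=2m(1-\sigma)+o(m),\qquad Z_0=\sigma^2m+o(m).$$

Since $2Y_l+P=4m+2Z_0$, we obtain $J=m(2\sigma-1)(\sigma+5)+o(m)$. Hence $\sigma\le1/2+o(1)$.

Give large VMs weight two and small VMs weight one. The active weight starts at $4m$ and stays below $4m+2Z_0\le(9/2+o(1))m$. It is also the rate at which weight departs. A request has mean weight $9/7$, so the number of ordinary admissions by time $t$ is at most

$$\tfrac7{18}m+\tfrac72mt+o(m(1+t)).$$

The queue therefore does not empty before $T_m$. For $N/2\le j\le N$, we get $st_j\ge(1-o(1))2j/(7m)$, while $at_j\le(1+o(1))j/(\lambda m)$. Summing completes the proof. ∎

The throughput per PM in this jam is at most $7/2+o(1)=(11/12+o(1))\lambda^*$.

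## IV. The Reserve Policy

### A. Policy Definition

Fix $\varepsilon\in(0,1)$ and put $\delta=\varepsilon/|U|$. Let $x_u$ be the fraction of PMs at level $u$. Order levels coordinatewise, and define

$$\mathcal H=\{h\in[0,1]^U:\ h_0=1,\ h_u\ge h_v\text{ whenever }u\le v\},$$

$$\Phi(x)=\min_{h\in\mathcal H}\ \sum_{u\in U}\Big[x_uh_u+\frac\delta2(1-h_u)^2\Big]. \tag{5}$$

The unique minimizer $h=h(x)$ is the Euclidean projection of $\mathbf 1-x/\delta$ onto $\mathcal H$. Consequently, $h$ is Lipschitz and $\nabla\Phi=h$. We interpret $h_u$ as the value of the free space on a PM at level $u$, and call $\Phi$ the *reserve*.

Taking $h_u=0$ for $u\ne0$ as a competitor in (5) gives

$$x_0\le\sum_ux_uh_u\le\Phi(x)\le x_0+\varepsilon/2. \tag{6}$$

**Definition 4 (RESERVE$(\varepsilon)$).** The *gate* is open if $\Phi(x)\ge\varepsilon$. While it is closed, start nothing. While it is open and the queue is nonempty, start the head as follows.

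1. Assign cost $h_u-h_{u+e}$ to each feasible pair of a PM at level $u$ and a footprint $e$ of the head.
2. Choose a pair of minimum cost uniformly at random.
3. Recompute $x$, $h$ and $\Phi$.

By (6), an empty PM exists whenever the gate is open, so the head always fits.

### B. Symmetry

The policy has the structure of the SPANE network. Embed each PM as the indicator vector of its level. The mean embedding is $x$. A shared function of a PM's embedding, the mean embedding and the request scores the placements on that PM. One extra function of the mean embedding decides whether to wait.

Permuting the PMs therefore permutes the action probabilities. None of these functions depends on $m$ or on the workload.

### C. Prices

Define the price of flavor $f$ by

$$\theta_f(x)=\min\{h_u-h_{u+e}:\ e\text{ is a footprint of }f,\ u\in U,\ u+e\in U\}.$$

This is a Lipschitz function of $x$. The minimum includes levels that no PM currently occupies. The monotonicity constraint in $\mathcal H$ makes the price attainable nevertheless.

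**Lemma 1.** *The prices have the following properties.*

*(a) They satisfy $\theta\ge0$ and $\theta(k)\le1$ for every feasible $k$. Hence $\theta\cdot w\le1/\lambda^*$.*

*(b) When the gate is open, a request of flavor $f$ is placed at cost exactly $\theta_f$.*

*(c) In any placement, a given PM at a level $u$ with $h_u<1$ is chosen with probability at most $2/(m\delta(1-h_u))$.*

*Proof.* Monotonicity gives $\theta\ge0$. Adding the VMs of $k$ one at a time gives $\theta(k)\le h_0-h_u\le1$, where $u$ is the level of $k$. Then (2) proves (a).

We next associate with each level $u$ a level $v\le u$ such that $h_v=h_u$. If $h_u=1$, take $v=0$. Otherwise, take a minimal such $v$. All levels strictly below $v$ then have larger value, so slightly increasing $h_v$ stays within $\mathcal H$. Optimality in (5) gives

$$x_v\ge\delta(1-h_u)>0.$$

In either case, some PM is at level $v$ when the gate is open.

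If $u+e\in U$, then $v+e\in U$ and $h_v-h_{v+e}\le h_u-h_{u+e}$. Applying this to a pair that defines $\theta_f$ proves (b).

If a PM at level $u$ belongs to a cheapest pair, then so does every PM at level $v$. There are at least $m\delta(1-h_u)$ of these, and each PM belongs to at most two pairs. This proves (c). ∎

## V. Performance Analysis

**Theorem 3.** *Fix a catalog, $\varepsilon\in(0,1)$, a workload with $\lambda<(1-\varepsilon)\lambda^*$, and $M\ge1$. There are $T,\gamma>0$ such that the following holds for all sufficiently large $m$. Start RESERVE$(\varepsilon)$ from any placement, with at most $Mm$ queued requests drawn from the workload.*

*(i) With probability at least $1-e^{-\gamma m}$, the total wait accrued before time $T$ is $O(m)$, and no wait accrues during $[T,e^{\gamma m}]$.*

*(ii) The long-run mean wait satisfies $\overline W\le e^{-\gamma m}$.*

Throughout the proof, put $\Lambda=(1-\varepsilon)\lambda^*$.

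### A. Fluid Paths

Many admissions may occur at one instant, so we measure time in steps. Let $\Gamma=\lambda+\kappa\max_i|G_{ii}|$. If the gate is open and the queue is nonempty, the next step is an *admission* and takes no real time. Otherwise it is a *tick* of a Poisson clock of rate $\Gamma m$.

A tick triggers each possible arrival, stage change or departure with probability equal to its rate divided by $\Gamma m$. With the remaining probability it does nothing. The gate does not inspect queued requests, so we may draw each request's initial stage from $\alpha$ at its admission.

A *configuration* $k$ lists the stages and footprints on a PM. Write $h_k$ for the value of its level. We use the following scaled quantities.

| Symbol | Meaning |
|---|---|
| $z_k$ | Fraction of PMs in configuration $k$ |
| $y_i$ | Number of VMs in stage $i$, divided by $m$ |
| $q$ | Queue length, divided by $m$ |
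| $s$, $a$ | Numbers of steps and admissions, divided by $m$ |
| $t$ | Number of ticks, divided by $\Gamma m$ |

For a VM $j$ in $k$, let $\mu_j$ and $\theta_j$ be its departure rate and price, and let $k-j$ be the configuration it leaves behind. Define

$$\Psi(z)=\sum_kz_k\sum_{j\in k}\mu_j\,(h_{k-j}-h_k-\theta_j).$$

This is the rate at which departures release value in excess of their prices. It is continuous, and every summand is nonnegative.

Call a stretch of steps *$\eta$-typical* if, on every substretch, each of $z_k$, $q$ and $\Phi$ changes by an amount within $\eta$ of the sum of its conditional expected changes. Each step changes these quantities by $O(1/m)$. By Azuma's inequality, for fixed $S$ and $\eta$, a stretch of $Sm$ steps is $\eta$-typical with probability $1-e^{-\Omega(m)}$, uniformly in the starting state.

Consider a sequence of such stretches with $m,S\to\infty$ and $\eta\to0$, indexed to end at $s=0$, with $a(0)=t(0)=0$. We need two cases. In the *bounded* case, $q$ is uniformly bounded. In the *saturated* case, the queue is never empty, and we formally set $q\equiv\infty$.

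By Arzelà–Ascoli, a subsequence converges locally uniformly to a Lipschitz path on $(-\infty,0]$. With primes denoting derivatives in $s$, the limit has these properties almost everywhere.

**(F1)** We have $a',t'\ge0$, $a'+\Gamma t'=1$ and $y'=a'\alpha+t'yG$. In the bounded case, $q'=\lambda t'-a'$.

**(F2)** We have $\Phi'=t'\big(\sum_i\mu_iy_i\theta_{f(i)}+\Psi\big)-a'\,\theta\cdot p$.

**(F3)** On intervals where $q>0$ and $\Phi>\varepsilon$, we have $t'=0$. On intervals where $\Phi<\varepsilon$, we have $a'=0$.

**(F4)** Suppose that a stage change or departure turns $\tilde k$ into $k$ at rate $\nu>0$. For any $\zeta>0$, on intervals where $h_k<1-\zeta$,

$$z_k'\ge\nu z_{\tilde k}t'-\big(1+2/(\delta\zeta)\big)z_k .$$

Properties (F1) and (F3) follow from the definition of a step. For (F2), moving one PM from level $u$ to level $v$ changes $\Phi$ by $(h_v-h_u)/m+O(m^{-2})$, and Lemma 1(b) gives the cost of an admission. For (F4), a tick removes a PM from $k$ with probability at most $z_k$. By Lemma 1(c), an admission does so with probability at most $2z_k/(\delta\zeta)$. All coefficients are continuous in $z$, so the summed relations pass to the limit as integrals against $da$, $dt$ and $ds$.

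A *fluid path* is any Lipschitz path on $(-\infty,0]$ or $\mathbb R$ that satisfies (F1)–(F4), with $q$ bounded or $q\equiv\infty$. In integrated form, these properties survive shifts and locally uniform limits.

We can therefore shift a fluid path by times tending to $-\infty$, renormalize $a$ and $t$, and extract a fluid path on $\mathbb R$. Call it a *past limit*. Any bounded continuous function of the state that is monotone along the original path is constant on a past limit, with its value at $-\infty$.

### B. Behavior of Fluid Paths

The first lemma shows that utilizations reveal enough, even though different contents can have the same level.

**Lemma 2.** *At almost every time at which $t'>0$ and $\Psi=0$,*

$$\Phi\ge1-\sum_i\theta_{f(i)}y_i .$$

*Proof.* Take an interior time at which $t$ and all $z_k$ are differentiable. Suppose that $z_{\tilde k}>0$, that a stage change or departure can turn $\tilde k$ into $k$, and that $h_k<1$. Then $z_k>0$. Otherwise $z_k$ is at a minimum and has derivative zero, contradicting (F4).

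We prove by induction on the number of VMs that

$$z_k>0\quad\Longrightarrow\quad1-h_k\le\theta(k). \tag{7}$$

This is immediate if $h_k=1$, which covers the empty configuration. Otherwise choose a VM $j$ in $k$. Some sequence of stage changes takes it to a stage with positive departure rate. These changes preserve the level and the total price, and by the first paragraph they preserve positive mass. So we may assume $\mu_j>0$.

Now $\Psi=0$ gives $h_{k-j}-h_k=\theta_j$. If $h_{k-j}=1$, then (7) follows. Otherwise $z_{k-j}>0$, and the induction hypothesis applies to $k-j$.

Averaging (7) and using (6) proves the lemma. ∎

**Lemma 3.** *Every saturated fluid path satisfies $a'\ge\Lambda t'$ almost everywhere. Every bounded fluid path satisfies $q\equiv0$ and $\Phi\ge1-\lambda/\lambda^*>\varepsilon$.*

*Proof.* **Step 1: preliminary facts.** We have $0\le\sum_iy_i\le\kappa$ and $(\sum_iy_i)'\ge1-2\Gamma t'$. Hence $t$ diverges at each infinite end of the domain. Solving (F1) gives, for every constant $\rho_0$,

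$$y(s)-\rho_0\tau=\int_{-\infty}^s\alpha e^{G(t(s)-t(\sigma))}\big(a'(\sigma)-\rho_0t'(\sigma)\big)\,d\sigma. \tag{8}$$

If $\tau_i=0$, the $i$th coordinate of the kernel vanishes, so $y_i\equiv0$. If $\tau_i>0$, that coordinate is positive whenever $t(\sigma)<t(s)$.

Also, $\Phi\ge\varepsilon$ everywhere. On any interval where $\Phi<\varepsilon$, (F2) and (F3) make $\Phi$ nondecreasing. So if $\Phi(s)<\varepsilon$, the same holds throughout the past, and $a'=0$ there. Then (8) gives $y(s)=0$, and (6) gives $\Phi(s)\ge1$, a contradiction.

**Step 2: steady paths.** Call a path *steady at rate $\rho_0$* if $a'=\rho_0t'$ almost everywhere. Then $t'=1/(\Gamma+\rho_0)>0$, and $y\equiv\rho_0\tau$ by (8). Equations (1) and (F2) give $\Phi'=t'\Psi\ge0$.

On a past limit, $\Phi$ is constant and equals the infimum of the original $\Phi$. Thus $\Psi=0$ almost everywhere on that limit. Lemmas 2 and 1(a) show that every steady path satisfies

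$$\Phi\ge1-\rho_0/\lambda^*. \tag{9}$$

**Step 3: a monotone quantity.** Let $\bar\lambda=\Lambda$ in the saturated case and $\bar\lambda=\lambda$ in the bounded case. Define

$$\rho(s)=\min\Big\{\bar\lambda,\ \min_{i:\tau_i>0}\frac{y_i(s)}{\tau_i}\Big\}.$$

We claim that, almost everywhere,

$$a'\ge\rho\,t'. \tag{10}$$

This is trivial where $t'=0$. At almost every time with $q=0$, we have $q'=0$ and hence $a'=\lambda t'$.

In the remaining case, $q>0$ and $t'>0$. By (F3) and Step 1, $\Phi$ equals its minimum possible value $\varepsilon$, so $\Phi'=0$. Since $y\ge\rho\tau$ and $\theta\ge0$, equations (1) and (F2) give

$$a'\,\theta\cdot p\ \ge\ t'(\rho\,\theta\cdot p+\Psi).$$

If $\theta\cdot p>0$, this proves (10). If $\theta\cdot p=0$, then $\Psi=0$ and every flavor present has price zero. Lemma 2 would then give $\Phi\ge1$, a contradiction.

At a stage $i$ with $y_i=\rho\tau_i$, the nonnegative off-diagonal entries of $G$ imply $(yG)_i\ge\rho(\tau G)_i=-\rho\alpha_i$. Therefore

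$$y_i'\ge\alpha_i(a'-\rho t')\ge0 .$$

Almost everywhere, $\rho'$ is either zero or $y_i'/\tau_i$ for such a stage. Thus $\rho$ is nondecreasing.

**Step 4: $\rho\equiv\bar\lambda$.** Suppose that $\rho(-\infty)=\rho_0<\bar\lambda$, and pass to a past limit. There $\rho\equiv\rho_0$. At each time, some stage with $\tau_i>0$ has $y_i=\rho_0\tau_i$.

The integrand in (8) is nonnegative by (10). Positivity of the kernel forces $a'=\rho_0t'$ for almost every $\sigma$ with $t(\sigma)<t(s)$. Letting $s\to\infty$ shows that this path is steady.

Since $\rho_0<\Lambda$, (9) gives $\Phi>\varepsilon$. As $t'>0$, (F3) forces $q\equiv0$. We are then in the bounded case, and (F1) gives $\rho_0=\lambda=\bar\lambda$, a contradiction.

Hence $\rho\equiv\bar\lambda$, and (10) proves the saturated assertion.

**Step 5: the bounded case.** Now $a'\ge\lambda t'$, so $q$ is nonincreasing. On a past limit, $q$ is constant and equals the supremum of the original $q$. That limit is steady at rate $\lambda$. By (9) and (F3), its queue is zero.

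The original path therefore has $q\equiv0$ and is itself steady at rate $\lambda$. Applying (9) finishes the proof. ∎

### C. Proof of Theorem 3

Put $c=(\Lambda-\lambda)/(2(\Lambda+\Gamma))$. On a saturated fluid path, Lemma 3 and (F1) give $\lambda t'-a'\le-2c$. We obtain two statements, each valid for all large $m$.

**(A)** There are an integer $S$ and $\eta>0$ with the following property. On every $\eta$-typical stretch of $Sm$ steps with a nonempty queue throughout, the queue falls by at least $cm$ during the last $m$ steps.

**(B)** For every $M'$, there are an integer $S'$ and $\eta'>0$ with the following property. Every $\eta'$-typical stretch of $S'm$ steps with $Q\le M'm$ throughout ends with the gate open.

Indeed, if either statement failed, there would be counterexamples whose cluster sizes and scaled lengths tend to infinity and whose errors tend to zero. A subsequence would converge to a fluid path that contradicts Lemma 3.

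*Part (i).* Apply (B) with $M'=M+S$. For small $\gamma>0$, all stretches required by (A) and (B) within the first $e^{2\gamma m}$ steps are typical, except with exponentially small probability. Assume that they are.

Every run of steps with a nonempty queue starts with $Q\le Mm$. After its first $(S-1)m$ steps, each complete block of $m$ steps lowers the queue. Since $Q$ changes by at most one per step, $Q\le M'm$ throughout. By (B), the gate is open at every step after the first $S'm$, so no further wait accrues.

Except with exponentially small probability, the first $S'm$ steps take real time at most $T=2S'/\Gamma$. The wait accrued in them is at most $M'mT$. The number of steps is at most $Mm$ plus twice the number of ticks. Hence, with the same kind of probability bound, fewer than $e^{2\gamma m}$ steps occur by time $e^{\gamma m}$. Decreasing $\gamma$ proves (i).

*Part (ii).* Let $Q_j$ be the queue length after $j$ steps. Choose an integer $K\ge S$ with $c(K-S+1)\ge S$. If $Q_j>Km$, the queue stays nonempty for the next $Km$ steps. By (A), it falls by at least $m$ over these steps, except with probability $e^{-\gamma_1m}$ for some $\gamma_1>0$. It can never rise by more than $Km$ over them.

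With $b=\gamma_1/(2K)$ and large $m$, it follows that

$$\mathbb E\,e^{bQ_{j+Km}}\le\tfrac12\,\mathbb E\,e^{bQ_j}+e^{2bKm}.$$

Thus $\mathbb E\,e^{bQ_j}\le3e^{2bKm}$ for all large $j$. For these $j$,

$$\Pr(Q_j>3Km)\le3e^{-bKm},\qquad \mathbb E\,Q_j^2=O(m^2).$$

Apply (B) with $M'=3K$ and take a union bound over the preceding $S'm$ steps. At every sufficiently late step, the gate is closed with probability $e^{-\Omega(m)}$.

Wait accrues only while the gate is closed, and a tick has mean duration $1/(\Gamma m)$. By Cauchy–Schwarz, the expected wait accrued in a late step is $e^{-\Omega(m)}$. The number of steps by time $t$ is at most $Mm$ plus twice a Poisson variable of mean $\Gamma mt$. As $t\to\infty$, the event that this variable exceeds twice its mean contributes $o(1)$ to the expected wait. Dividing by $\lambda mt$ proves (ii). ∎

### D. Comparison with Greedy Policies

**Corollary 1.** *On the instances of Theorems 1 and 2, RESERVE$(\varepsilon)$ with any fixed $\varepsilon<1-\lambda/\lambda^*$ has $WT_N=O(m)$ with high probability. Every greedy policy is therefore worse by a factor $\Omega(N^2/m^2)$, with high probability.*

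*Proof.* While part of the burst is waiting, the gate is closed. By (6), at least $(1-\varepsilon)m$ VMs from the burst are then active. They depart at rate at least $(1-\varepsilon)m$, and the burst has only $O(m)$ members. So its last member starts within $O(1)$ time with high probability.

At that moment the queue holds $O(m)$ ordinary requests, none of which the policy has inspected. Apply Theorem 3(i), noting that the first $N$ requests arrive within polynomial time with high probability. ∎

## VI. Related Work

### A. Dynamic VM Scheduling

Worst-case dynamic bin packing goes back to Coffman et al. [2]. The lower bound in [1] is also adversarial: it chooses which VMs survive after seeing their placement. Our lower bounds use independent exponential lifetimes and separate greedy policies from another online policy.

The closest positive results concern infinite-server packing, where requests never wait. Stolyar [3] analyzed potential-minimizing placement, including a version that aggregates configurations under vector packing. Stolyar and Zhong [4] introduced safety stocks through a potential that is quadratic for small counts and linear for large ones. Our reserve adapts their idea. Without its monotonicity constraint, (5) is one minus their scaled potential, applied to levels and with a linear-size safety stock.

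For open systems, both papers use placeholder tokens. GRAND [5] avoids tokens through random placement, and Hong et al. [6] treat time-varying item sizes. For a finite cluster that rejects blocked requests, Stolyar [7] proved local stability of random placement and conjectured vanishing blocking. In the infinite-server models, the numbers of active VMs of each type do not depend on the policy. Under FIFO they do, and Lemma 3 supplies the missing control.

Throughput-optimal VM schedulers for finite clusters [8], [9] keep separate queues and serve requests out of order. Exact FIFO stability results for multiserver jobs [10], [11] concern a single pool of servers, with no choice of placement. We know of no earlier workload-oblivious policy proved to approach packing capacity under FIFO for arbitrary catalogs.

Several other ingredients have precedents. Potentials on utilization levels appear in bin packing without departures [12], [13]. Withholding capacity to avoid inefficient equilibria is the idea behind trunk reservation [14]. We use the fluid-limit approach to stability [15], and the monotone minimum in Lemma 3 resembles arguments for distributed averaging [16].

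### B. Reinforcement Learning for Scheduling

Sheng et al. [17] applied reinforcement learning to multi-NUMA placement. SPANE [1] added permutation symmetry through mean pooling, in the manner of Deep Sets [18]. Theorem 3 shows that this structure can express a near-optimal policy for large clusters when a wait action is available. Theorems 1 and 2 apply to any greedy learned scheduler that lacks lifetime information, regardless of its architecture or training.

## VII. Conclusion

In the stochastic DVAMP model, one symmetric policy per catalog serves every phase-type workload of load below $1-\varepsilon$ with exponentially small mean wait, once the cluster is large enough. It needs only utilizations and the option to pause. Without that option, a single burst can cause an arbitrarily large loss of throughput for an arbitrarily long polynomial time.

The constants in Theorem 3 come from compactness and are not explicit. The embedding has dimension $|U|$, which can be large, and we have not studied whether a small network can learn the policy. The lower bounds concern polynomial horizons. It remains open whether greedy policies can approach capacity for every fixed workload when time tends to infinity before the cluster size does.
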